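# Lower Bounds for Steiner Centers of Unbounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Lipschitz selectors on the sets $C+K\subseteq\mathbb R^n$, $n\ge2$, where $C$ is compact and convex and $K$ is a fixed pointed closed convex cone. For $K=\{0\}$, the Steiner point is additive and has the least Lipschitz constant $L_n\sim\sqrt{2n/\pi}$ among all selectors. Unbounded sets behave differently. If $K$ is the epigraph of the maximum norm, the best constants of arbitrary, translation-equivariant and additive selectors have the orders $1$, $\sqrt n$ and $n$. No cone gives a ratio of larger order between the last two.

For every $K$ we determine the best equivariant constant up to an absolute factor. For $K$ with interior points we do the same for additive selectors with values in the closed convex hull of the extreme points; here the answer is given by a Dirichlet eigenvalue. If $K$ is a ray, no selector has the constant $L_n$, although $L_n+2n^{1/6}$ is attainable on all nonempty closed convex sets. For polyhedral $K$ and $n\ge3$, the bounds for additive selectors also hold in the metric that Dentcheva uses for her Steiner center.

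**Keywords:** Steiner center, asymptotically affine set, Lipschitz selection, Minkowski additivity, Dirichlet eigenvalue

## 1 Introduction

The usual way to build a regular selection of a convex-valued multifunction is to apply one fixed rule, a *selector*, to each of its values. Feasible sets and epigraphs are often unbounded, so we ask: "Which properties of the Steiner point can a selector of unbounded sets keep?"

For compact convex sets, the Steiner point lies in the set, commutes with Minkowski addition, and is Lipschitz for the Hausdorff distance $d_H$ with the constant
$$L_n=\frac{2\,\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)}.$$
No selector has a smaller constant, even if all algebraic requirements are dropped; see Przesławski and Yost [12]. Other additive selectors are studied in [5, 11], and Sellke [14] defines a Steiner point of a convex function. For unbounded sets one can take the Steiner point of a truncation [1, Chapter 9]. This gives up additivity and equivariance, and it loses a constant factor in the Lipschitz bound.

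Dentcheva [4, Section 3.1] proposes an extension to *asymptotically affine* sets. These are sums of a compact convex set and a closed convex cone, now also called Motzkin decomposable sets [6]. For such a set $A$ without lines, let $A_S$ be the closed convex hull of its extreme points. Her center of $A$ is the Steiner point of $A_S$. Three properties are stated in [4]:

- the center belongs to $A_S$;
- it is additive;
- it is $L_n$-Lipschitz for the distance $d_H(A_S,B_S)$.

The second property fails (Example 2.2). Our aim is to find out how much any other definition could achieve.

Fix a pointed closed convex cone $K\subseteq\mathbb R^n$, $n\ge 2$, as the recession cone. We consider arbitrary selectors, translation-equivariant selectors, additive selectors, and additive selectors with values in $A_S$. Their best constants with respect to $d_H$ are denoted by
$$L_{\rm sel}(K)\le L_{\rm eq}(K)\le L_{\rm add}(K)\le L_{\rm cen}(K).$$
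All four equal $L_n$ when $K=\{0\}$. For the polyhedral cones
$$K_\varepsilon=\{(y,z)\in\mathbb R^{n-1}\times\mathbb R:\ z\ge\varepsilon\|y\|_\infty\},\qquad 0<\varepsilon\le1,\tag{1}$$
we obtain the following values, up to absolute factors.

| $L_{\rm sel}$ | $L_{\rm eq}$ | $L_{\rm add}$ | $L_{\rm cen}$ |
|---|---|---|---|
| $1$ | $\sqrt n/\varepsilon$ | $n+\sqrt n/\varepsilon$ | $n/\varepsilon$ |

We know of no earlier lower bound for unbounded sets that exceeds the compact one.

Section 2 fixes the notions and gives two lemmas. Section 3 determines the order of $L_{\rm eq}(K)$ and shows that $L_{\rm eq}(K)>L_n$ whenever $K\ne\{0\}$. Section 4 contains the linear lower bound for additive selectors and two upper bounds valid for every $K$. Section 5 determines the order of $L_{\rm cen}(K)$ for cones with interior points. Section 6 transfers the additive bounds to the metric of [4] for polyhedral cones and $n\ge3$. Section 7 derives the table.

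Some questions remain open. We do not determine the order of $L_{\rm add}(K)$ for every individual cone, nor that of $L_{\rm cen}(K)$ for every cone with empty interior.

## 2 Selectors of asymptotically affine sets

Throughout, $n\ge2$ and $K$ is a pointed closed convex cone, so its polar $K^\circ$ has interior points. We write $\mathbb B$ and $\Sigma$ for the Euclidean unit ball and sphere, $\alpha$ for the uniform probability on $\Sigma$, and $\Sigma_K=\Sigma\cap K^\circ$. The letter $g$ denotes a standard Gaussian vector. Note that
$$L_n=n\int|u_1|\,d\alpha=\sqrt{2/\pi}\,\frac{n}{\mathbb E\|g\|}\ge\sqrt{2n/\pi}>1 .$$

Let $\mathcal A(K)$ consist of the sets $A=C+K$ with $C$ nonempty, compact and convex. The smallest such $C$ is $A_S$. The support function $\sigma_A$ agrees with $\sigma_C$ on $K^\circ$, and
$$d_H(A,B)=\max_{\Sigma_K}|\sigma_A-\sigma_B|\le d_H(A_S,B_S).$$
The differences $\sigma_A-\sigma_B$ form a dense vector sublattice $H$ of $C(\Sigma_K)$.

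**Definition 2.1** *A selector is a map $s:\mathcal A(K)\to\mathbb R^n$ with $s(A)\in A$. It is called*

- *equivariant if $s(A+v)=s(A)+v$ for all $v\in\mathbb R^n$;*
- *additive if $s(A+B)=s(A)+s(B)$;*
- *an additive center if it is additive and $s(A)\in A_S$.*

*The four constants of the introduction are the infima of the $d_H$-Lipschitz constants over these classes.*

An additive selector is equivariant. Indeed, $s(K)=0$, so the vectors $s(v+K)-v$ and $s(-v+K)+v$ of $K$ have sum zero. Both vanish because $K$ is pointed.

The cone has to be fixed. Otherwise additivity and the identities $[0,v]+\mathbb R_+v=\mathbb R_+v$ and $[0,v]+\mathbb R_-v=v+\mathbb R_-v$ would force $s([0,v])$ to equal both $0$ and $v$.

**Example 2.2** Let $K=\mathbb R_+(0,1)$ and $A_\pm=[0,(\pm1,1)]+K$. The centers of $A_+$ and $A_-$ in the sense of [4] add up to $(0,1)$. However, $(A_++A_-)_S$ is the triangle with vertices $0$ and $(\pm1,1)$, whose Steiner point is $(0,3/4)$.

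If $s$ is additive and $L$-Lipschitz, then $T(\sigma_A-\sigma_B)=s(A)-s(B)$ extends to a linear operator $T:C(\Sigma_K)\to\mathbb R^n$ of norm at most $L$. Any operator of norm at most $L$ has a representation
$$T\varphi=\int\varphi\,w\,d\mu,\qquad \mu\ge0,\quad\|w\|=1,\quad \int|\langle\theta,w\rangle|\,d\mu\le L\|\theta\|\ \text{ for all }\theta.\tag{2}$$
Let $J(T)=\int w(u)u^\top d\mu$ be the matrix of $v\mapsto T\langle v,\cdot\rangle$.

The next two lemmas adapt standard tools: averaging, as used for projection constants, and the linearization of Lipschitz maps, which goes back to Lindenstrauss [8] (see also [12]).

**Lemma 2.3** *Let a vector measure $w\mu$, on any space, satisfy the conditions in (2). Then $\mu$ has mass at most $nL/L_n$. For every positive semidefinite $Q$,*
$$\int\|Q^{1/2}w\|\,d\mu\le L\sqrt{(\pi/2)\operatorname{tr}Q}.$$

**Proof:** Insert $\theta=g$, respectively $\theta=Q^{1/2}g$, and take expectations. □

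**Lemma 2.4** *Let $s:\mathcal A(K)\to\mathbb R^n$ be $L$-Lipschitz, and put $\Phi(v,t)=s(v+t\mathbb B+K)$ for $t\ge0$. Almost everywhere, $(D_v\Phi,\partial_t\Phi)$ belongs to the compact convex set*
$$\mathcal T_L=\{(J(T),T1):\ \|T\|\le L\}.$$
*Moreover, for almost every $v$ there is a $T$ with $\|T\|\le L$ and $D_v\Phi(v,0)=J(T)$.*

**Proof:** Let $E\subset C^\infty(\Sigma)$ be a finite-dimensional space containing the constant and the linear functions. For $t>0$, all elements of $E$ near $\langle v,\cdot\rangle+t$ are support functions of compact convex sets. On these, $s$ induces a map that is $L$-Lipschitz for the seminorm $\max_{\Sigma_K}|\varphi|$.

Define $\mathcal T_L(E)$ like $\mathcal T_L$, using linear maps on $E$ bounded by $L$ times this seminorm. Mollification in $E$ shows that, for $t>0$, the map $\Phi$ is a locally uniform limit of smooth maps with Jacobians in $\mathcal T_L(E)$. This set is compact and convex, so it contains $D\Phi$ almost everywhere.

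Let $E$ increase through a sequence with dense union. By a diagonal argument, the sets $\mathcal T_L(E)$ have intersection $\mathcal T_L$. The last assertion follows because $\Phi(\cdot,t)\to\Phi(\cdot,0)$ uniformly as $t\downarrow0$. □

## 3 Selectors without additivity

### 3.1 Arbitrary closed convex sets

For a nonempty closed convex set $A$ and $\tau>0$, put
$$S_\tau(A,x)=\mathbb E\,pr_A\big(x+\tau\,d(x,A)\,g\big)\in A,$$
where $pr_A$ is the metric projection. As in the truncation method of [1], the scale is set by $d(x,A)$.

**Lemma 3.1** *The map $S_\tau$ is $\sqrt{1+n\tau^2}$-Lipschitz in $x$. In $A$ it is Lipschitz with the constant*
$$\tau\sqrt n+\sqrt{(2/\pi)(n+1+\tau^{-2})}.$$

**Proof:** The first claim holds because $pr_A$ and $d(\cdot,A)$ are nonexpansive.

For the second, assume $x=0$, and put $\delta=d_H(A,B)$ and $r=\tau\max\{d(0,A),d(0,B)\}$. We may assume $r>0$. Using the scale $r$ for both sets causes an error of at most $\tau\sqrt n\,\delta$. Since $pr_Ay=y-\frac12\nabla d(y,A)^2$, Gaussian integration by parts gives, for $\theta\in\Sigma$,
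$$\big|\langle\theta,\mathbb E\,pr_A(rg)-\mathbb E\,pr_B(rg)\rangle\big|\le\frac\delta{2r}\,\mathbb E\Big[|\langle\theta,g\rangle|\big(d(rg,A)+d(rg,B)\big)\Big].$$
Each of the two distances is at most $r\|g-a\|$ for some fixed $a$ with $\|a\|\le1/\tau$. Finally,
$$\mathbb E|\langle\theta,g\rangle|=\sqrt{2/\pi},\qquad \mathbb E\big[|\langle\theta,g\rangle|\,\|g-a\|^2\big]=\sqrt{2/\pi}\,(n+1+\|a\|^2),$$
and the Cauchy–Schwarz inequality gives the claim. □

**Theorem 3.2** *There is a selector on all nonempty closed convex subsets of $\mathbb R^n$ with Lipschitz constant at most $L_n+2n^{1/6}$.*

**Proof:** Take $S_\tau(\cdot,0)$ with $\tau=n^{-1/3}$, and use $\sqrt{n+1+n^{2/3}}\le\sqrt n+n^{1/6}$. □

### 3.2 Equivariant selectors

For a probability measure $\mu$ on $\Sigma_K$, let $M(\mu)=\int uu^\top d\mu$. Define $\gamma(K)$ by
$$\gamma(K)^{-2}=\max_\mu\lambda_{\min}(M(\mu)).$$
In statistical terms, this is the E-optimal design problem on $\Sigma_K$. Since $\operatorname{tr}M(\mu)=1$, we have $\sqrt n\le\gamma(K)<\infty$.

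**Theorem 3.3** *For every pointed $K$,*
$$\sqrt{2/\pi}\,\gamma(K)\le L_{\rm eq}(K)\le4\gamma(K).$$

**Proof:** Write $\gamma=\gamma(K)$. By the minimax theorem, there is a $Q\succeq0$ with $\operatorname{tr}Q=\gamma^2$ and $\langle Qu,u\rangle\le1$ on $\Sigma_K$. Given an equivariant $L$-Lipschitz selector, Lemma 2.4 provides $T$ with $\|T\|\le L$ and $J(T)=I$. By Lemma 2.3,
$$\gamma^2=\int\langle Qu,w\rangle\,d\mu\le\int\|Q^{1/2}w\|\,d\mu\le\sqrt{\pi/2}\,L\gamma .$$

Conversely, let $\mu$ be optimal in the definition of $\gamma$, and put
$$M=M(\mu),\qquad r(A)=\int\sigma_A(u)\,M^{-1}u\,d\mu.$$
The map $r$ commutes with translations. It is $\gamma$-Lipschitz, because
$$\int|\langle\theta,M^{-1}u\rangle|\,d\mu\le\langle M^{-1}\theta,\theta\rangle^{1/2}.\tag{3}$$
Thus $A\mapsto S_\tau(A,r(A))$ is an equivariant selector. For $\tau=n^{-1/2}$, its constant is at most $\sqrt2\gamma+1+\sqrt{(4n+2)/\pi}\le4\gamma$. □

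### 3.3 Failure of the constant $L_n$

**Theorem 3.4** *If $K$ is a ray, then $L_{\rm sel}(K)>L_n$. For every pointed $K\ne\{0\}$, we have $L_{\rm eq}(K)>L_n$.*

**Proof:** Fix a unit vector $e\in K$.

*Claim: If $\|T\|\le L_n$, then $\operatorname{tr}J(T)\le n$. Equality implies $K=\mathbb R_+e$, $J(T)=I$ and $T1=-L_ne$.*

By Lemma 2.3, $\operatorname{tr}J(T)=\int\langle u,w\rangle d\mu\le\mu(\Sigma_K)\le n$. Equality forces $w(u)=u$ and $\int|\langle\theta,u\rangle|d\mu=L_n$ for all $\theta\in\Sigma$. An even measure is determined by these integrals [13, Section 3.5], so the even part of $\mu$ is $n\alpha$. But $\mu$ is carried by the hemisphere $\{\langle u,e\rangle\le0\}$. Hence $\mu=2n\alpha$ there, and $\Sigma_K$ is the whole hemisphere. Integration gives the two formulas, and the claim is proved.

The infima $L_{\rm sel}$ and $L_{\rm eq}$ are attained. Indeed, rescalings $A\mapsto c\,s(A/c)$ make the values $s(K)$ bounded along a minimizing sequence. Since $\mathcal A(K)$ is separable, a subsequence converges pointwise.

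Now let $K=\mathbb R_+e$, and suppose that $s$ is an $L_n$-Lipschitz selector. Write $\Phi(v,0)=v+h(v)e$ with $h\ge0$. Lemma 2.4 and the claim give $\partial_eh\le0$. Therefore the selectors $A\mapsto s(A+je)-je$, $j\in\mathbb N$, are bounded at $K$. Replace $s$ by a pointwise limit of a subsequence. Then $\partial_eh=0$, and the equality case of the claim shows that $h$ is constant. In particular,
$$\|\Phi(v,t)-v-he\|\le L_nt.$$

Average $D\Phi$ over $[-R,R]^n\times(0,t)$ and let $R\to\infty$ along a subsequence. The limit is an element $(I,b)$ of $\mathcal T_{L_n}$. Since $s$ is a selector, $\langle\Phi(v,t)-v,e\rangle\ge-t$, and so $\langle b,e\rangle\ge-1-h/t$. The claim gives $L_n\le1+h/t$, which is false for large $t$.

Finally, an equivariant $L_n$-Lipschitz selector yields $J(T)=I$ by Lemma 2.4. The claim then makes $K$ a ray, and this case has just been excluded. □

## 4 Additive selectors

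### 4.1 A linear lower bound

Let $d=n-1$, and let $O$ be the unit ball of $\ell_1^d$. For the cone (1), the polar is generated by the vectors $(\varepsilon x,-1)$, $x\in O$. Put $f_A(x)=\sigma_A(\varepsilon x,-1)$. Then
$$d_H(A,B)\le\max_O|f_A-f_B|\le\sqrt2\,d_H(A,B),\tag{4}$$
$$(y,z)\in A\iff\langle\varepsilon y,x\rangle-z\le f_A(x)\ \text{ for all }x\in O.\tag{5}$$

**Theorem 4.1** *For $0<\varepsilon\le1$, we have $L_{\rm add}(K_\varepsilon)\ge(n-1)/12$.*

**Proof:** Since $L_{\rm add}>1$, we may assume $d\ge4$. Let $s$ be an additive $L$-Lipschitz selector. If $s(A)=(y,z)$, put $Gf_A=\varepsilon y$ and $Zf_A=z$. By (4), these extend to linear maps $G:C(O)\to\mathbb R^d$ and $Z:C(O)\to\mathbb R$ of norm at most $L$. By equivariance, the coordinate functions satisfy $Gx_i=e_i$.

Choose a four-element set $I\subseteq\{1,\dots,d\}$ and signs $\xi_1,\dots,\xi_d$ uniformly and independently. The function
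$$f(x)=\max\{0,\ \xi_ix_i:\ i\in I\}$$
is of the form $f_A$. Evaluating (5) at $x=\frac14\sum_{i\in I}\xi_ie_i$ gives $\sum_{i\in I}\xi_iG_if-4Zf\le1$. Taking expectations, we get
$$\sum_{i=1}^dG_i\big(\mathbb E[\mathbf 1_{i\in I}\,\xi_if]\big)-4Z(\mathbb Ef)\le1.\tag{6}$$
On $O$ we have $0\le\mathbb Ef\le\mathbb E\sum_{i\in I}(\xi_ix_i)_+\le2/d$. Hence $|Z(\mathbb Ef)|\le2L/d$.

Let $Y_i=\max\{0,\ \xi_jx_j:\ j\in I\setminus\{i\}\}$. Averaging first over $\xi_i$, we find
$$\mathbb E[\mathbf 1_{i\in I}\,\xi_if]=\frac2d\,(x_i-\psi_i),\qquad \psi_i(x)=\operatorname{sgn}(x_i)\,\mathbb E\big[\min\{|x_i|,Y_i\}\,\big|\,i\in I\big].$$
Now $\mathbb E[Y_i\mid i\in I]\le\frac3{2(d-1)}\le\frac2d$, so $\psi_i^2\le2|x_i|/d$. Thus $\psi=(\psi_1,\dots,\psi_d)$ satisfies $\|\psi(x)\|\le\sqrt{2/d}$ on $O$.

By Lemma 2.3, the vector measure representing $G$ has total variation at most $L\sqrt{\pi d/2}$. Consequently $\sum_iG_i\psi_i\le\sqrt\pi\,L$. Inequality (6) now yields
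$$2-\frac{2\sqrt\pi L}d-\frac{8L}d\le1,$$
that is, $L\ge d/(8+2\sqrt\pi)>d/12$. □

### 4.2 Upper bounds for every cone

We use the following case of a theorem of Batson, Spielman and Srivastava [2, Theorem 3.1]. If a finite sum $\sum v_iv_i^\top$ is the identity of $\mathbb R^n$, then there are weights $c_i\ge0$, at most $4n$ of them nonzero, with $I\preceq\sum c_iv_iv_i^\top\preceq9I$.

**Theorem 4.2** *For every pointed $K$, with an absolute constant $c$,*
$$L_{\rm cen}(K)\le12\pi\sqrt n\,\gamma(K),\qquad L_{\rm add}(K)\le\sqrt2\,\gamma(K)+c\,n\sqrt{\log n}.$$
*In particular, $L_{\rm cen}\le48\sqrt n\,L_{\rm eq}$ and $L_{\rm add}\le2L_{\rm eq}+c\,n\sqrt{\log n}$.*

**Proof:** Let $\mu_1$ be optimal for $\gamma=\gamma(K)$. By Carathéodory's theorem, we may assume that it has at most $n(n+1)/2$ atoms.

*First bound.* Apply the cited theorem to the vectors $\mu_1(\{u\})^{1/2}M(\mu_1)^{-1/2}u$. It gives a matrix $U$ with at most $4n$ columns, all in $K^\circ$, such that $\gamma^{-2}I\preceq UU^\top\preceq9I$.

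Let $\tau$ have independent coordinates with density $2\sin^2(\pi t)$ on $[0,1]$. Then $U\tau$ has a density, lies in $K^\circ$, and has norm at most $6\sqrt n$. Hence
$$s(C+K)=\mathbb E\,\nabla\sigma_C(U\tau)\in C$$
defines an additive center. It is an average of support points, like the generalized Steiner points of [5].

Write a unit vector as $\theta=Uz$ with $\|z\|\le\gamma$. Integration by parts gives
$$\langle\theta,s(A)\rangle=-\mathbb E\big[\sigma_A(U\tau)\langle z,\zeta\rangle\big],\qquad\zeta_j=2\pi\cot(\pi\tau_j).$$
The $\zeta_j$ are independent and centered, with variance $4\pi^2$. So $s$ has constant at most $6\sqrt n\cdot2\pi\gamma$.

*Second bound.* Let $\mu_2$ maximize $\det M(\mu)$, again with at most $n(n+1)/2$ atoms. Differentiation towards a point mass gives the Kiefer–Wolfowitz condition $\langle M(\mu_2)^{-1}u,u\rangle\le n$ on $\Sigma_K$ [7]. Put $\mu=(\mu_1+\mu_2)/2$ and $M=M(\mu)$. Then
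$$M^{-1}\preceq2\gamma^2I,\qquad\langle M^{-1}u,u'\rangle\le2n\quad(u,u'\in\Sigma_K).$$

Take the Moreau decomposition $M^{-1}u=k(u)+b(u)$, with orthogonal terms $k(u)\in K$ and $b(u)\in K^\circ$. From $\|b\|^2=\langle M^{-1}u,b\rangle$ we get $\|b(u)\|\le2n$. The matrix $V=\int b(u)u^\top d\mu$ satisfies
$$V+\int k(u)u^\top d\mu=I.\tag{7}$$

Put $a=4n\sqrt{2\log(2n(n+1))}$ and
$$\kappa(y)=\Big(1-\frac1a\max_{u\in\operatorname{supp}\mu}|\langle b(u),y\rangle|\Big)_+,\qquad p(y)=\int\big(a+\langle b(u),y\rangle\big)\,u\,d\mu .$$
The function $\kappa$ is $1$-Lipschitz, and the standard bound for Gaussian maxima gives $\mathbb E\kappa(g)\ge\frac12$. Thus the probability density $\rho$ proportional to $\kappa(y)\exp(-\|y\|^2/2)$ satisfies $\int|\partial_\theta\rho|\le4$ for $\theta\in\Sigma$. On its support, $p(y)\in K^\circ$ and $\|p(y)\|\le2a$. Therefore
$$X(C+K)=\int\nabla(\sigma_C\circ p)\,\rho\,dy=-\int(\sigma_C\circ p)\,\nabla\rho\,dy$$
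is well defined, additive and $8a$-Lipschitz.

The linear part of $p$ is $V^\top$, so $X(C+K)=Vx$ for some $x\in C$. By (7), for $A=C+K$,
$$s(A):=X(A)+\int\sigma_A(u)k(u)\,d\mu=x+\int\big(\sigma_A(u)-\langle u,x\rangle\big)k(u)\,d\mu\in A.$$
Since $k(u)=M^{-1}u-b(u)$, estimate (3) bounds the constant of this additive selector by $8a+\sqrt2\gamma+2n$.

The last two assertions follow from Theorem 3.3. □

## 5 Additive centers and Dirichlet eigenvalues

Let $\Omega$ be the interior of $K^\circ\cap\mathbb B$. For $Q\succeq0$, put
$$\lambda_Q=\inf\Big\{\int\langle Q\nabla\phi,\nabla\phi\rangle:\ \phi\in C_c^\infty(\Omega),\ \int\phi^2=1\Big\},\qquad\lambda(K)=\sup_{Q\succeq0,\ \operatorname{tr}Q=1}\lambda_Q .$$

For a bounded open convex set, the first Dirichlet eigenvalue $\lambda_1$ and the Cheeger constant $h$ satisfy
$$h^2/4\le\lambda_1\le\pi^2h^2/4.\tag{8}$$
Here $h$ is the infimum of perimeter divided by volume over subsets. The left inequality is Cheeger's. The right one is due to Parini [10] in the plane and to Brasco [3, Corollary 4.1] in general. Naor [9] connects these quantities with a different problem, the extension of Lipschitz maps.

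**Theorem 5.1** *For every pointed $K$, we have $L_{\rm cen}(K)\le2\sqrt{\lambda(K)}$. If $K$ has interior points, then also*
$$L_{\rm cen}(K)\ge\tfrac1{16}\sqrt{\lambda(K)}.$$

**Proof:** *Upper bound.* Let $\lambda'>\lambda(K)$. By the minimax theorem, some finite convex combination $\sum t_i\int\nabla\phi_i\nabla\phi_i^\top$, with admissible $\phi_i$, is at most $\lambda'I$. The probability density $\rho=\sum t_i\phi_i^2$ then satisfies $\int|\partial_\theta\rho|\le2\sqrt{\lambda'}$ for $\theta\in\Sigma$. Hence
$$s(A)=\int\rho\,\nabla\sigma_A=-\int\sigma_A\nabla\rho$$
is an additive center with constant at most $2\sqrt{\lambda'}$.

*Lower bound.* Rotate so that $e_n\in\operatorname{int}K$, and let $d=n-1$. Then $K^\circ$ is generated by $W\times\{-1\}$ for a convex body $W\subset\mathbb R^d$. Let $s$ be an $L$-Lipschitz additive center. By (2), there is a vector measure $\nu=(\nu',\nu_n)$ on $W$ with
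$$s(A)=\int\sigma_A(x,-1)\,d\nu,\qquad\int\sqrt{1+\|x\|^2}\;d|\langle\theta,\nu\rangle|\le L\quad(\theta\in\Sigma).\tag{9}$$

*Claim 1: There is a probability density $m\in BV(\mathbb R^d)$, vanishing outside $W$, with*
$$\nu=-\big(Dm,\ \langle x,Dm\rangle+n\,m\,dx\big).$$

The segment $[0,(a,b)]$ corresponds to the function $(\langle a,x\rangle-b)_+$. Since $s$ is a center, the $\nu$-integral of this function is a multiple of $(a,b)$. For fixed $a\ne0$, these functions span a dense subspace of the continuous functions of $\langle a,x\rangle$ on $W$. So the Fourier transform of $\nu'$ at $a$ is a complex multiple of $a$.

It follows that $\nu'$ is curl-free, and $\nu'=-Dm$ with $m$ locally of bounded variation. Equivariance gives $\nu'(W)=0$. Thus we may take $m=0$ outside $W$, also when $d=1$. Equivariance further gives $\int m=\int x_1\,d\nu_1=1$.

Let $\tilde\nu$ be the right-hand side in the claim. For Lipschitz $f$, integration by parts yields
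$$\int f\,d\tilde\nu=\int\big(\nabla f,\ \langle x,\nabla f\rangle-f\big)\,m\,dx.\tag{10}$$
For $f=(\langle a,x\rangle-b)_+$ with $a\ne0$, both $\int f\,d\nu$ and $\int f\,d\tilde\nu$ are multiples of $(a,b)$. Their first $d$ coordinates agree, so they are equal. By the same Fourier argument, $\nu=\tilde\nu$.

It remains to show that $m\ge0$. Let $\Delta=\{x:\langle a_j,x\rangle\le b_j,\ j=1,\dots,n\}$ be any $d$-simplex. The points $0$ and $(a_j,b_j)$ are the vertices of an $n$-simplex $C$. By (10), the barycentric coordinate of $s(C+K)$ at the vertex $0$ is $\int_\Delta m$. It is nonnegative because $s(C+K)\in C$. This proves Claim 1.

*Claim 2: There is a probability density $\rho\in BV(\mathbb R^n)$, vanishing outside $\Omega$, with $|\partial_\theta\rho|(\mathbb R^n)\le8L$ for all $\theta\in\Sigma$.*

In the coordinates $p=(tx,-t)$, $t>0$, put $\rho_0(p)=t^{-n}m(x)$, and extend $\rho_0$ by zero. By Claim 1, away from the origin,
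$$\rho_0\,dp=t^{-1}dt\;m\,dx,\qquad D\rho_0=-t^{-2}dt\;d\nu .$$
Let $\chi(r)=6r^2(1-r)_+$ and $\rho(p)=\chi(\|p\|)\rho_0(p)$. Substitute $r=t\sqrt{1+\|x\|^2}$ and use (9). This gives $\int\rho=\int_0^1\chi(r)r^{-1}dr=1$ and
$$|\partial_\theta\rho|(\mathbb R^n\setminus\{0\})\le L\int_0^1\frac{\chi(r)}{r^2}\,dr+\int_0^1\frac{|\chi'(r)|}r\,dr=3L+5\le8L.$$
The mass of $\rho$ in $\delta\mathbb B$ is $O(\delta^2)$. A cutoff at scale $\delta$ therefore shows that the origin contributes nothing. This proves Claim 2.

Let $Q$ be positive definite with trace one. Lemma 2.3 bounds the total variation of $Q^{1/2}D\rho$ by $8L\sqrt{\pi/2}$. By the coarea formula, this number also bounds the Cheeger constant of $Q^{-1/2}\Omega$. Now (8) gives
$$\lambda_Q=\lambda_1(Q^{-1/2}\Omega)\le8\pi^3L^2<256L^2.$$
Singular $Q$ are covered by the inequality $\lambda_{(1-t)Q+tI/n}\ge(1-t)\lambda_Q$. □

## 6 The distance between the compact parts

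Proposition 3.7 of [4] uses the distance $d_H(A_S,B_S)$. It can be much larger than $d_H(A,B)$, so one might hope for smaller Lipschitz constants. The next theorem excludes this for additive selectors and polyhedral cones in dimension at least three.

**Theorem 6.1** *Let $n\ge3$, and let $K$ be pointed and polyhedral. Suppose that $s:\mathcal A(K)\to\mathbb R^n$ is additive and*
$$\|s(A)-s(B)\|\le L\,d_H(A_S,B_S)\quad\text{for all }A,B.$$
*Then $s$ is $L$-Lipschitz for $d_H$.*

**Proof:** Assume $K\ne\{0\}$, and let $k_1,\dots,k_m$ generate its extreme rays. The formula $T(\sigma_A-\sigma_B)=s(A)-s(B)$ defines an additive map on $H$. We have to show that $\|T\varphi\|\le L\|\varphi\|_\infty$.

Call a family of distinct points $p_j\in\Sigma_K\cap k_j^\perp$, $j=1,\dots,m$, a *marking*. Each $K^\circ\cap k_j^\perp$ has dimension $n-1\ge2$. Hence there are arbitrarily many disjoint markings.

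*Claim: The estimate holds if $\varphi$ vanishes on a relatively open neighbourhood $U$ of a marking.*

Write $\varphi=\sigma_{A_0}-\sigma_{B_0}$. Put $A=A_0+\mathbb B=C+K$ and $B=B_0+\mathbb B=D+K$, with compact convex $C,D\subseteq r\mathbb B$. Let $a_j^0$ maximize $\langle p_j,\cdot\rangle$ on $A_0$. On $K^\circ$, the convex function $\sigma_{B_0}-\langle a_j^0,\cdot\rangle$ has the local, hence global, minimum $0$ at $p_j$. With $a_j=a_j^0+p_j$, we obtain
$$\min\{\sigma_A(p),\sigma_B(p)\}-\langle a_j,p\rangle\ge1-\langle p_j,p\rangle\qquad(p\in\Sigma_K),\tag{11}$$
and $\sigma_A(p_j)=\sigma_B(p_j)=\langle a_j,p_j\rangle$.

Fix $\eta>0$. Choose a finite $\eta$-net $\Gamma\subset\operatorname{int}K^\circ$ of $\Sigma_K$ at whose points $\sigma_C$ and $\sigma_D$ are differentiable. Adjoin the same distant points $z_j=a_j+\delta p_j+Rk_j$ to both sets:
$$A'=\operatorname{co}(C\cup\{z_1,\dots,z_m\})+K,\qquad B'=\operatorname{co}(D\cup\{z_1,\dots,z_m\})+K.$$
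By (11), we can choose $\delta>0$, independently of $R\ge0$, so that
$$\langle z_j,\cdot\rangle<\min\{\sigma_A,\sigma_B\}\quad\text{on }\Gamma\cup(\Sigma_K\setminus U).$$
Then $\sigma_{A'}-\sigma_{B'}=\varphi$, and the points $\nabla\sigma_D(p)$, $p\in\Gamma$, are exposed points of $B'$. Again by (11), the face of $B'$ with normal $p_j$ is $z_j+(K\cap p_j^\perp)$. Hence $z_j\in B'_S$.

Let $q\in\Sigma$. We distinguish two cases.

- If $d(q,\Sigma_K)\ge\eta$, then $\max_j\langle k_j,q\rangle$ is bounded below by a positive number independent of $q$. For large $R$, we get $\max_j\langle z_j,q\rangle\ge\sigma_C(q)$ for all such $q$.
- Otherwise some $p\in\Gamma$ has $\|p-q\|\le2\eta$. Then $\langle\nabla\sigma_D(p),q\rangle\ge\sigma_C(q)-\|\varphi\|_\infty-4r\eta$.

In both cases,
$$\sigma_{A'_S}(q)\le\max\{\sigma_C(q),\ \max_j\langle z_j,q\rangle\}\le\sigma_{B'_S}(q)+\|\varphi\|_\infty+4r\eta.$$
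The same holds with the two sets interchanged. Thus $\|T\varphi\|\le L(\|\varphi\|_\infty+4r\eta)$, and letting $\eta\to0$ proves the claim.

For general $\varphi\in H$, take disjoint markings $P_0,\dots,P_N$. Since $H$ is a dense lattice, it contains functions $\omega_1,\dots,\omega_N\ge0$ with disjoint supports missing $P_0$, such that $\omega_i>\|\varphi\|_\infty$ on $P_i$. Put $\varphi_i=\max\{-\omega_i,\min\{\varphi,\omega_i\}\}$.

The function $\varphi-\varphi_i$ vanishes near $P_i$, and $\sum_i\varphi_i$ vanishes near $P_0$. These $N+1$ functions have norm at most $\|\varphi\|_\infty$ and add up to $N\varphi$. The claim gives $N\|T\varphi\|\le(N+1)L\|\varphi\|_\infty$. Let $N\to\infty$. □

**Corollary 6.2** *Let $n\ge3$, and let $K\ne\{0\}$ be pointed and polyhedral. No additive selector on $\mathcal A(K)$ is $L_n$-Lipschitz for $d_H(A_S,B_S)$. For $K=K_\varepsilon$, its constant in this metric is at least $(n-1)/12$.*

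**Proof:** Combine Theorem 6.1 with Theorems 3.4 and 4.1. □

Thus the three properties stated in [4] cannot be restored by changing the definition of the center, even for one fixed cone of this kind.

## 7 The cones $K_\varepsilon$

We write $\asymp$ for equality up to absolute positive factors.

**Theorem 7.1** *For $n\ge2$ and $0<\varepsilon\le1$,*
$$L_{\rm sel}(K_\varepsilon)\asymp1,\qquad L_{\rm eq}(K_\varepsilon)\asymp\frac{\sqrt n}\varepsilon,\qquad L_{\rm add}(K_\varepsilon)\asymp n+\frac{\sqrt n}\varepsilon,\qquad L_{\rm cen}(K_\varepsilon)\asymp\frac n\varepsilon .$$

**Proof:** We use the notation of Section 4.1.

*Arbitrary selectors.* By (4) and (5), $A\mapsto(0,-\min_Of_A)$ is a $\sqrt2$-Lipschitz selector. The sets $te_n+K_\varepsilon$, $t\to\infty$, show that no constant below $1$ is possible.

*Equivariant selectors.* The uniform measure on the normalized vectors $(\pm\varepsilon e_i,-1)$ has $M(\mu)\succeq\frac{\varepsilon^2}{2d}I$. For any $\mu$, the upper $d\times d$ block of $M(\mu)$ has trace at most $\varepsilon^2$. Thus $\sqrt d/\varepsilon\le\gamma(K_\varepsilon)\le\sqrt{2d}/\varepsilon$, and Theorem 3.3 applies.

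*Additive selectors.* The lower bound follows from the previous step and Theorem 4.1. For the upper bound, let $f=f_A$ and put
$$b_i=\tfrac12\big(f(e_i)-f(-e_i)\big),\qquad\Delta_i=\tfrac12\big(f(e_i)+f(-e_i)\big)-f(0).$$
Every subgradient $v$ of $f$ at $0$ satisfies $|v_i-b_i|\le\Delta_i$. Hence $f(x)\ge f(0)+\langle b,x\rangle-\sum_i\Delta_i$ on $O$. By (5),
$$s(A)=\Big(b/\varepsilon,\ \sum_i\Delta_i-f(0)\Big)$$
is an additive selector. By (4), its constant is at most $\sqrt2(\sqrt d/\varepsilon+2d+1)$.

*Additive centers.* Theorem 4.2 gives the upper bound. For the lower bound, take $Q=\operatorname{diag}(1/d,\dots,1/d,0)$. Every horizontal section of $\Omega$ lies in $\varepsilon O$, so $\lambda_Q\ge\lambda_1(\varepsilon\operatorname{int}O)/d$.

The volume of $O$ is $2^d/d!\le(6/d)^d$, and the unit ball of $\mathbb R^d$ has volume at least $(2/\sqrt d)^d$. So the ball with the same volume as $\varepsilon O$ has radius $r\le3\varepsilon/\sqrt d$. By the isoperimetric inequality, the Cheeger constant of $\varepsilon O$ is at least $d/r$. Now (8) gives $\sqrt{\lambda(K_\varepsilon)}\ge d/(6\varepsilon)$, and Theorem 5.1 applies. □

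For $\varepsilon=1$, the ratio $L_{\rm add}/L_{\rm eq}$ has order $\sqrt n$. By Theorem 4.2, this is the largest possible order. The same example shows that the term $n\sqrt{\log n}$ in that theorem cannot be replaced by $o(n)$.

The example also has a meaning for the two-stage programs considered in [4]. By (5), a selector on $\mathcal A(K_1)$ assigns an affine minorant, or cut, to each Lipschitz convex function on $O$. An additive selector commutes with averaging over finitely many scenarios. In the worst case, such a rule amplifies uniform errors in the function by a factor of at least order $n$, measured in the Euclidean norm of the coefficients. A rule that only has to commute with adding affine functions can achieve order $\sqrt n$.
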